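# The limits of assignment rules in the k-center problem for uncertain data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the assigned $k$-center problem for uncertain data, each of $n$ independent random points, with finitely many possible locations, is tied to one of $k$ centers before its location is revealed. The cost is the expected largest distance from a point to its center. Alipour and Jafari proved that assigning by smallest expected distance loses at most a factor $3$ against the best assignment. We determine how far this factor can be lowered by a *local* rule, which assigns each point without looking at the other points.

For given centers and $k\ge2$, the best factor is exactly $1+\sqrt2$ in Euclidean space of every dimension. Over general metric spaces it is exactly the root $\beta_k\in(2,3)$ of
$$\beta(\beta-2)^{k-1}=1,$$
which tends to $3$. One explicit rule attains both factors.

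We also allow the centers to be chosen to suit the rule. For $k\ge5$ and general metric spaces, the factor $3$ then cannot be improved by any rule that scores each center separately by a scale-free, increasing function of the distances. In particular, the theorem of Alipour and Jafari is tight for $k\ge5$.

**Keywords.** $k$-center problem, uncertain points, assignment rule, lower bound, Ptolemy's inequality.

## 1 Introduction

A certain point is best served by its nearest center. An uncertain point has no obvious nearest center: one center may be closer most of the time, while another is safer in rare cases. Which is better depends on the rest of the data, because an event that is rare for one point may be almost sure to happen to some point of a large set.

Even so, one would like to assign each record of a database by looking only at that record and the centers. Alipour and Jafari [2] studied three rules of this kind and obtained different guarantees for them. This raises the question of which rule is best. We first fix the model and review earlier work, and then state and prove our bounds.

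### Problem Statement

Let $(X,d)$ be a metric space. An *uncertain point* is a random point of $X$ with at most $z$ possible locations. Throughout the paper, the uncertain points $P_1,\dots,P_n$ are independent. For a finite set $C\subseteq X$ of centers and an assignment $A:\{1,\dots,n\}\to C$, let
$$Ecost_A(C)=\mathbb E\max_i d(P_i,A(i)),\qquad opt(C)=\min_A Ecost_A(C).$$

There are two assigned versions of the problem.

- **Unrestricted assigned version.** Both the centers and the assignment are free. The optimum is $OPT_k=\inf_{|C|\le k}opt(C)$.
- **Restricted assigned version.** A rule $R$ determines the assignment for every $C$. The optimum is $\inf_{|C|\le k}Ecost_R(C)$.

The three rules of [2] are the following. The *expected distance* rule $ED$ minimizes $\mathbb E\,d(P_i,c)$. The *expected point* rule $EP$, defined in Euclidean space, picks the center nearest to $\mathbb EP_i$. The *1-center* rule $OC$ picks the center nearest to a minimizer of $y\mapsto\mathbb E\,d(P_i,y)$.

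We call a rule **local** if its choice for $P_i$ does not depend on the distributions of the other points. The choice may depend in any way on $X$, $C$, $n$, $i$ and the distribution of $P_i$. It may also use coin flips that are independent across points and independent of the realizations. In that case $Ecost_R$ includes the expectation over the coins. There is no bound on running time.

### Related works

Cormode and McGregor [3] began the study of approximation algorithms for clustering uncertain points. Guha and Munagala [6] gave the first constant factors for the $k$-center problem without extra centers. Huang and Li [8] gave an approximation scheme for the unassigned Euclidean problem with fixed $k$ and fixed dimension. The rule $ED$ goes back to Wang and Zhang [12].

Alipour and Jafari [2, Theorem 2.3] proved that the restricted optimum under $ED$ is at most $3\,OPT_k$ in every metric space. Their proof gives $Ecost_{ED}(C)\le3\,opt(C)$ for every $C$. Alipour [1] later improved the approximation factors for choosing the centers, still assigning by $ED$. We know of no earlier local rule with a guarantee below $3$, and of no earlier lower bound for all local rules.

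The closest work in technique concerns a deterministic problem. Han, Jerrett and Anshelevich [7] seek one facility, from a set of candidates, that is good for several *centrum* objectives at once. The $h$-centrum objective is the sum of the $h$ largest client distances. For two objectives they prove the factor $1+\sqrt2$, which is tight on the line. For $k$ objectives they prove the upper bound $\beta_k$. For all objectives together they record the factor $3$.

The general-metric half of our Lemma 3.2 is an adaptation of their argument, and our example on the line has the same geometry as theirs. Our main additions are the Euclidean bound for all objectives at once, the lower bounds for arbitrary local rules, and the construction for freely chosen centers.

We use three standard notions: approximate majorization [5], conditional value-at-risk [10], and the increasing convex order [11]. Ptolemy's inequality was recently used in facility location by Ma and Peng [9], for the different purpose of proving strategyproofness.

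## 2 Main results

Our rule compares the centers on all tails of the distance distribution at once. Let $P$ have locations $x_j$ with probabilities $p_j$. For $0<\alpha\le1$, call a probability vector $\nu$ *$\alpha$-feasible* if $\nu_j\le p_j/\alpha$ for all $j$. Put
$$T_\alpha(P,c)=\max_{\nu\ \alpha\text{-feasible}}\ \sum_j\nu_j\,d(x_j,c).$$
This is the average of $d(P,c)$ over its worst $\alpha$-fraction of outcomes. The **tail average assignment** is
$$TA(P)=\arg\min_{c\in C}\ \sup_{0<\alpha\le1}\ \frac{T_\alpha(P,c)}{\min_{c'\in C}T_\alpha(P,c')}.$$
A denominator vanishes only if $P$ always equals one of the centers, and then $TA$ picks that center. The rule is local and deterministic. Given the distances, it takes $O(kz\log(kz))$ operations per point (Remark 3.1).

### Given centers in a Euclidean space

A metric space is *Ptolemaic* if any four points satisfy
$$d(x,y)\,d(a,b)\le d(x,a)\,d(y,b)+d(x,b)\,d(y,a).$$
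Euclidean spaces are Ptolemaic. So are trees and, more generally, all CAT(0) spaces [4].

**Theorem 2.1.**

(a) *In a Ptolemaic space, for all independent uncertain points and every finite set $C$ of centers,*
$$Ecost_{TA}(C)\le(1+\sqrt2)\,opt(C).$$

(b) *For every $k\ge2$ there is a set $C$ of $k$ centers on the real line with the following property. For every local rule $R$ and every $\epsilon>0$, there are independent uncertain points, with at most two locations each, such that*
$$Ecost_R(C)>(1+\sqrt2-\epsilon)\,opt(C).$$

In contrast, each of $ED$, $EP$ and $OC$ can lose a factor arbitrarily close to $3$ with two given centers on the line (Remark 3.2).

### Given centers in a general metric space

For $k\ge2$, let $\beta_k$ be the unique root in $(2,3)$ of $\beta(\beta-2)^{k-1}=1$. Then $\beta_2=1+\sqrt2$ and $\beta_3=(3+\sqrt5)/2$. Taking logarithms shows that $3-\beta_k\sim(\ln3)/k$.

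**Theorem 2.2.** *Let $k\ge2$.*

(a) *In every metric space, for all independent uncertain points and every set $C$ of at most $k$ centers,*
$$Ecost_{TA}(C)\le\beta_k\,opt(C).$$

(b) *There is a metric space of $2k$ points, and a set $C$ of $k$ centers in it, with the following property. For every local rule $R$ and every $\epsilon>0$, there are independent uncertain points such that*
$$Ecost_R(C)>(\beta_k-\epsilon)\,opt(C).$$

So no local rule has a guarantee below $3$ that holds for all center sets in all metric spaces.

### Centers chosen to suit the rule

Taking the infimum over $C$ in the two upper bounds shows that the restricted optimum under $TA$ is at most $(1+\sqrt2)\,OPT_k$ in Euclidean space, and at most $\beta_k\,OPT_k$ in general. Both improve the factor $3$ obtained for $ED$ in [2].

The lower bounds do not transfer in this way, because moving the centers may steer a rule away from its mistakes. We show that in general metric spaces this does not help a wide class of rules.

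A *profile* for locations $x_1,\dots,x_m$ is a vector $g$ with
$$|g_j-g_{j'}|\le d(x_j,x_{j'})\le g_j+g_{j'}\qquad\text{for all }j,j'.$$
Such vectors are also known as Katětov functions. The profile of a center $c$ is $(d(x_j,c))_j$. For a number $s$, we write $g+s$ for the vector $(g_j+s)_j$.

A **scoring rule** assigns $P$ to a center whose profile has the least score $\sigma(P,g)$, with ties broken arbitrarily. The score is a real function of the probabilities, the distances between the locations, and $g$. We require two properties.

- **Increasing:** $\sigma(P,g)<\sigma(P,g+s)$ for every $s>0$.
- **Scale-free:** the order of the scores of two profiles is unchanged when both profiles, and all distances between the locations, are multiplied by the same positive number.

Examples of scores are the expected distance, any quantile of the distance, and $T_\alpha$ for a fixed $\alpha$. Another is the expected squared distance, which gives the rule $EP$ in Euclidean space.

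**Theorem 2.3.** *Let $R$ be an increasing, scale-free scoring rule, or the rule $OC$. For every $k\ge5$ and $\epsilon>0$, there are a finite metric space $X$ and independent uncertain points in it such that*
$$\min_{C\subseteq X,\ |C|\le k}Ecost_R(C)>(3-\epsilon)\,OPT_k.$$

Thus Theorem 2.3 of [2] is tight for $k\ge5$, and $ED$ is then an optimal scoring rule for general metric spaces. The rule $TA$ escapes this bound because its evaluation of a center depends on the other centers.

### One facility for all centrum objectives

Our proofs also apply to the problem of [7].

**Theorem 2.4.**

(a) *Given finitely many clients and candidate facilities in a Ptolemaic space, some candidate is within a factor $1+\sqrt2$ of the best candidate for every centrum objective simultaneously.*

(b) *For every $k\ge2$ and $\epsilon>0$, there is an instance in a general metric space, with $k$ centrum objectives, in which no candidate is within a factor $\beta_k-\epsilon$ for all of them.*

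So in Euclidean space all the objectives together cost no more, in the worst case, than two of them. Table 1 collects the bounds for assignment rules.

**Table 1.** The factor lost by the best rule of each class. A dash means that we prove no lower bound.

| Metric | Centers | Rules | Upper bound | Lower bound |
|---|---|---|---|---|
| Euclidean | given, $k\ge2$ | local | $1+\sqrt2$ | $1+\sqrt2$ |
| general | given, $k\ge2$ | local | $\beta_k$ | $\beta_k$ |
| general | free, $k\ge5$ | scoring | $3$ (from [2]) | $3$ |
| Euclidean | free | local | $1+\sqrt2$ | – |
| general | free, $k\ge2$ | local | $\beta_k$ | – |

## 3 Proofs

We begin with three lemmas. The first is a standard property of the increasing convex order [11, Chapter 4], and we include its short proof.

**Lemma 3.1.** *Let $A$ and $B$ be assignments. If $T_\alpha(P_i,B(i))\le\rho\,T_\alpha(P_i,A(i))$ for all $i$ and $\alpha$, then $Ecost_B(C)\le\rho\,Ecost_A(C)$.*

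*Proof.* For $Y=d(P,c)$ and $s\ge0$,
$$\mathbb E\max(Y,s)=s+\sup_{0<\alpha\le1}\alpha\,(T_\alpha(P,c)-s).$$
Indeed, each term of the supremum is at most $\mathbb E(Y-s)^+$, because $\alpha\nu_j\le p_j$. Equality holds at $\alpha=\Pr[Y>s]$, or in the limit $\alpha\to0$ if this probability is zero.

Put $Y_i=d(P_i,B(i))$ and $Z_i=\rho\,d(P_i,A(i))$. The identity gives $\mathbb E\max(Y_i,s)\le\mathbb E\max(Z_i,s)$ for all $s\ge0$. In $\mathbb E\max(Y_1,\dots,Y_n)$, replace $Y_i$ by $Z_i$ for one index at a time. At each step the maximum of the other entries is independent of $P_i$. Conditioning on its value $s$ shows that the expectation does not decrease. ∎

The second lemma finds one center that is good for all tails.

**Lemma 3.2.** *Let $P$ be an uncertain point, and let $C$ be a set of at most $k$ centers, where $k\ge2$. There is a center $c\in C$ such that*
$$T_\alpha(P,c)\le\rho\,T_\alpha(P,c')\qquad\text{for all }c'\in C\text{ and }0<\alpha\le1,$$
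*where $\rho=\beta_k$. If the space is Ptolemaic, this holds with $\rho=1+\sqrt2$.*

*Proof.* Write $T_\alpha(c)$ for $T_\alpha(P,c)$. The set of $\alpha$-feasible vectors contains the distribution of $P$, and it grows as $\alpha$ decreases. Hence $T_\alpha(c)$ is nonincreasing in $\alpha$, and
$$\mathbb E\,d(P,c)\le T_\alpha(c)\le T_\alpha(c')+d(c,c').$$
If $P$ always equals one of the centers, take that center. Otherwise all $T_\alpha(c)$ are positive.

Suppose the lemma fails. Then every center is worse than some other center by a factor greater than $\rho$, for some $\alpha$. Following this relation gives a cycle $c_1,\dots,c_m$ with $2\le m\le k$, and numbers $\alpha_i$, such that
$$T_{\alpha_i}(c_{i-1})>\rho\,r_i,\qquad\text{where }r_i=T_{\alpha_i}(c_i).$$
Indices are taken modulo $m$. Put $q_i=r_i/r_{i-1}$, so that $\prod_iq_i=1$.

The inequalities above, with the triangle inequality through $P$, give
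$$(\rho-1)\,r_i<d(c_{i-1},c_i)\le r_{i-1}+r_i.\tag{1}$$
Therefore
$$q_i<\frac1{\rho-2}\qquad\text{for every }i.\tag{2}$$
If $\alpha_i\ge\alpha_{i-1}$, then $\rho r_i<T_{\alpha_i}(c_{i-1})\le r_{i-1}$. So
$$q_i<\frac1\rho\qquad\text{whenever }\alpha_i\ge\alpha_{i-1}.\tag{3}$$

*General metric spaces.* Let $\rho=\beta_k$. At least one index on the cycle has $\alpha_i\ge\alpha_{i-1}$. Since $0<\rho-2<1$, we obtain the contradiction
$$1=\prod_iq_i<\frac1{\rho(\rho-2)^{m-1}}\le\frac1{\rho(\rho-2)^{k-1}}=1.$$

*Ptolemaic spaces.* Let $\rho=1+\sqrt2$. We claim that
$$q_i<1\qquad\text{whenever }\alpha_{i+1}<\alpha_i.\tag{4}$$
Let $Q$ be a random point, independent of $P$, whose distribution attains the maximum defining $T_{\alpha_i}(c_{i-1})$. The distributions of $P$ and $Q$ are $\alpha_i$-feasible, and hence also $\alpha_{i+1}$-feasible. So each of $P$ and $Q$ has expected distance at most $r_i$ from $c_i$, and at most $r_{i+1}$ from $c_{i+1}$.

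Ptolemy's inequality gives
$$d(P,Q)\,d(c_i,c_{i+1})\le d(P,c_i)\,d(Q,c_{i+1})+d(P,c_{i+1})\,d(Q,c_i).$$
By independence, the right side has expectation at most $2r_ir_{i+1}$. By (1), $d(c_i,c_{i+1})>\sqrt2\,r_{i+1}$. It follows that $\mathbb E\,d(P,Q)<\sqrt2\,r_i$, and so
$$(1+\sqrt2)\,r_i<\mathbb E\,d(Q,c_{i-1})\le\mathbb E\,d(Q,P)+\mathbb E\,d(P,c_{i-1})<\sqrt2\,r_i+r_{i-1}.$$
This proves (4).

Now consider any $i$ with $q_i\ge1$. By (4), $\alpha_{i+1}\ge\alpha_i$, so (3) gives $q_{i+1}<1/\rho$. By (2), $q_i<1/(\rho-2)=\rho$. Hence $q_iq_{i+1}<1$.

Pair each such $i$ with $i+1$. These pairs are disjoint, because $q_{i+1}<1$. Every unpaired factor is less than $1$. Thus $\prod_iq_i<1$, a contradiction. ∎

All our lower bounds use the same probabilities. For integers $m,N\ge2$, put
$$p_j=N^{-2(j-1)}\quad(2\le j\le m),\qquad p_1=1-\sum_{j\ge2}p_j\ge\frac23,\qquad n_\ell=N^{2\ell-1}.$$
We call $(p_1,\dots,p_m)$ the *staircase distribution*. For every $1\le\ell\le m$,
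$$n_\ell\,p_\ell\ge\frac N2,\qquad n_\ell\sum_{j>\ell}p_j\le\frac2N.\tag{5}$$
So, for large $N$, a group of $n_\ell$ independent copies is likely to visit the $\ell$-th location and unlikely to visit a later one. A local rule cannot tell how many copies there are.

**Lemma 3.3.** *Let $x_1,\dots,x_m$ be distinct points with $m\ge2$, let $C$ be a set of $k$ centers, and let $\rho,r_1,\dots,r_m>0$. Suppose that*

(a) *for every $\ell$, some center is within distance $r_\ell$ of all of $x_1,\dots,x_\ell$;*

(b) *for every center $c$, there is an $\ell$ with $d(c,x_\ell)\ge\rho\,r_\ell$.*

*Then, for every local rule $R$ and every $\epsilon>0$, there are independent uncertain points, with at most $m$ locations each, such that $Ecost_R(C)>(\rho-\epsilon)\,opt(C)$.*

*Proof.* Let $\mu$ be the staircase distribution on $x_1,\dots,x_m$, and let $n=kn_m$. For each index $s\le n$, fix a center that $R$ picks with probability at least $1/k$ when $P_s$ has distribution $\mu$. By locality, this center can be fixed without reference to the other points.

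Some center $c$ is fixed for at least $n_m$ indices. Choose $\ell$ for $c$ as in (b). Give the distribution $\mu$ to $n_\ell$ of these indices, and make all other points certain and located at a center.

By (5), with probability at least $1-e^{-N/(2k)}$ some point is both assigned to $c$ and realized at $x_\ell$. Hence
$$Ecost_R(C)\ge(1-e^{-N/(2k)})\,\rho\,r_\ell.$$
Alternatively, assign all copies of $\mu$ to the center given by (a), and each certain point to its own location. If $\Delta$ is the diameter of $C\cup\{x_1,\dots,x_m\}$, then (5) gives $opt(C)\le r_\ell+2\Delta/N$. Taking $N$ large completes the proof. ∎

### Proof of Theorem 2.1

By Lemma 3.2 and the definition of $TA$,
$$T_\alpha(P_i,TA(P_i))\le(1+\sqrt2)\,T_\alpha(P_i,c')$$
for all $i$, $\alpha$ and $c'\in C$. Lemma 3.1, applied with an optimal assignment $A$, gives part (a).

For part (b), let $\rho=1+\sqrt2$ and take
$$x_1=0,\quad x_2=2\rho,\quad c_1=-1,\quad c_2=\rho,\quad r_1=1,\quad r_2=\rho.$$
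Place the other $k-2$ centers to the left of $-\rho$. The centers $c_1$ and $c_2$ give condition (a) of Lemma 3.3. For condition (b), we have $d(c_1,x_2)=2\rho+1=\rho\,r_2$, and every other center is at distance at least $\rho\,r_1$ from $x_1$. ∎

**Remark 3.1.** The function $L_c(\alpha)=\alpha T_\alpha(P,c)$, with $L_c(0)=0$, is concave and piecewise linear. It has at most $z$ pieces, which are found by sorting the distances. So $L=\min_cL_c$ is the lower envelope of at most $kz$ lines. On each piece of $L_c$, the function $L_c-\rho L$ is convex for every $\rho\ge0$, so it is nonpositive on the piece if it is nonpositive at both ends. It is therefore enough to evaluate $L_c/L$ at the positive endpoints of the pieces of $L_c$. This computes $TA(P)$ in $O(kz\log(kz))$ operations.

**Remark 3.2.** Take the centers $-(1-\epsilon)$ and $1$ on the line, with $0<\epsilon<1$. Let each point be at $2$ with a fixed probability $p\in(0,\epsilon/4)$, and at $0$ otherwise. The rules $ED$, $EP$ and $OC$ all pick the left center, so their cost tends to $3-\epsilon$ as $n$ grows. Assigning every point to the right center costs $1$.

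### Proof of Theorem 2.2

Part (a) follows from Lemmas 3.1 and 3.2 as before.

For part (b), write $\beta=\beta_k$ and put $r_i=(\beta-2)^{-(i-1)}$. Then $1=r_1<\dots<r_k=\beta$. Take vertices $x_1,\dots,x_k$ and $c_1,\dots,c_k$, and join $c_i$ to $x_j$ by an edge of length $r_i$ whenever $j\le i$. In the shortest-path metric,
$$d(c_i,x_j)=\begin{cases}r_i,&j\le i,\\ r_i+2r_j,&j>i.\end{cases}$$
Indeed, every path from $c_i$ starts with an edge of length $r_i$. If $j>i$, its last two edges pass through some $c_{i'}$ with $i'\ge j$, and they add at least $2r_j$. The path $c_i,x_1,c_j,x_j$ attains this bound.

Let $C=\{c_1,\dots,c_k\}$. Condition (a) of Lemma 3.3 holds with the center $c_\ell$. Condition (b) holds with $\rho=\beta$, because
$$d(c_i,x_{i+1})=r_i+2r_{i+1}=\beta\,r_{i+1}\quad(i<k),\qquad d(c_k,x_1)=\beta\,r_1.\tag{6}$$
∎

### Proof of Theorem 2.3

Fix an increasing, scale-free score $\sigma$ and a number $0<\eta\le1/12$. Put
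$$w=2-12\eta,\qquad D=2-4\eta,$$
and fix an integer $m\ge2$ with $3^{-1/(m-1)}\ge1-\eta$.

We first build a gadget with a good center $a$ and a bad center $b$. The rule will prefer the bad side when both centers are moved away by a prescribed distance $t$.

**Lemma 3.4.** *For every $t\in[0,2]$ and $N\ge2$, there are an index $\ell$ and a metric on $\{a,b,x_1,\dots,x_m\}$, with $d(a,b)=D$, such that the following holds. Let $P$ have the staircase distribution on $x_1,\dots,x_m$, and let $g^a$ and $g^b$ be the profiles of $a$ and $b$. Then*

(i) *$g^a_j=1$ for $j\le\ell$, and $g^a_j\le5$ for all $j$;*

(ii) *$g^b_\ell\ge3-17\eta$;*

(iii) *$\sigma(P,g^b+t+\eta)\le\sigma(P,g^a+t)$.*

*Proof.* Define $\lambda>1$ by $\lambda^{m-1}=1+w/(1+t)$, and put $u_j=\lambda^{j-1}$. Then $1\le u_j\le1+w<3$ and $1/\lambda\ge1-\eta$.

Start with the distances $d(x_j,x_{j'})=w\,u_{j'}$ for $j<j'$. They form an ultrametric. For $1\le i\le m$, define
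$$f^i_j=\begin{cases}u_i,&j\le i,\\ u_j+w\,u_i,&j>i.\end{cases}$$
For $j<j'$ we have
$$|f^i_j-f^i_{j'}|\le w\,u_{j'},\qquad f^i_j+f^i_{j'}\ge2\max(u_i,u_{j'})\ge w\,u_{j'}+12\eta\,u_i.$$

To check the first inequality, note that the difference is $0$ if $j'\le i$, is $u_{j'}+(w-1)u_i$ if $j\le i<j'$, and is $u_{j'}-u_j$ if $i<j$. Each is at most $wu_{j'}$, because $w\ge1$. To check the second, note that the sum is $2u_i$ if $j'\le i$. Otherwise it is at least $u_{j'}+(1+w)u_i\ge2u_{j'}$.

Since also $f^i_j\ge u_i$, we conclude that
$$f^i+s\ \text{ is a profile with positive entries whenever }s\ge-6\eta\,u_i.\tag{7}$$

Choose $i$ so that $f^i+tu_i$ has the least score among the $m$ profiles of this form. Let $\ell=i+1$ if $i<m$, and let $\ell=1$ if $i=m$. Now divide all distances between the locations by $u_\ell$, and set
$$g^a=\frac{f^\ell}{u_\ell},\qquad g^b=\frac{f^i+tu_i}{u_\ell}-t-\eta.$$
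The vector $g^a$ is a profile for the new distances. It satisfies (i), and all its entries are at least $1$. Property (iii) follows from the choice of $i$, because the score is scale-free.

It remains to prove (ii), to show that $g^b$ is a profile with positive entries, and to verify
$$|g^a_j-g^b_j|\le D\le g^a_j+g^b_j\qquad\text{for all }j.\tag{8}$$
These conditions give all the triangle inequalities that involve $b$.

*Case $i<m$.* Here $g^b=f^i/u_\ell-\theta$, where $\theta=t(1-1/\lambda)+\eta$ lies in $[\eta,3\eta]$. Since $\theta u_\ell\le3\eta\lambda u_i\le6\eta u_i$, statement (7) shows that $g^b$ is a positive profile. Direct substitution gives
$$\begin{aligned}
g^a_j-g^b_j&=1-1/\lambda+\theta\in[0,4\eta]&&(j<\ell),\\
g^b_\ell-g^a_\ell&=w/\lambda-\theta\in[w-5\eta,\,w],\\
g^a_j-g^b_j&=w(1-1/\lambda)+\theta\in[0,5\eta]&&(j>\ell).
\end{aligned}$$
The middle line gives (ii). All three differences lie in $[0,D]$. For $j>\ell$ we have $g^a_j\ge1+w\ge2$. Hence $g^b_j\ge1-4\eta$ for every $j$, and (8) follows.

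*Case $i=m$.* Here $u_\ell=1$ and $g^b=f^m+t(u_m-1)-\eta$, which is a positive profile by (7). Every entry equals $1+w-\eta=3-13\eta$. This gives (ii) and the right half of (8). For the left half, $g^b_1-g^a_1=w-\eta$, while for $j>1$,
$$0\le g^a_j-g^b_j=u_j-1+\eta\le w+\eta\le D.$$
∎

**The instance.** Take the complete bipartite graph $K_{2,k-2}$, and call its $k$ vertices *hubs*. For every ordered pair $(a,b)$ of adjacent hubs and every $t\in\{0,\eta,2\eta,\dots\}\cap[0,2]$, attach a copy of the gadget for $t$, with new locations $x_1,\dots,x_m$. Call it gadget $(a,b,t)$. In this gadget, place $n_\ell$ independent copies of its point $P$, where $\ell$ is the index of the gadget. The number $G$ of gadgets does not depend on $N$.

Let $X$ be the union of the gadgets, with the shortest-path metric. A gadget meets the rest of $X$ only in its two hubs, and crossing a gadget from one hub to the other costs at least $D$. Hence the distance between two hubs is $D$ times their graph distance, and every gadget keeps its metric. If $x_j$ is a location of gadget $(a,b,t)$ and $y$ is not, then
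$$d(x_j,y)=\min\{g^a_j+d(a,y),\ g^b_j+d(b,y)\}.\tag{9}$$

**The unrestricted optimum.** Use the hubs as centers, and assign the points of each gadget $(a,b,t)$ to $a$. By (i) and (5), all distances equal $1$ with probability at least $1-2G/N$. They never exceed $5$. So
$$OPT_k\le1+8G/N.\tag{10}$$

**The restricted optimum.** Let $C\subseteq X$ be any set of at most $k$ centers. The hub graph has $2(k-2)>k$ edges. So there is an edge $\{a,b\}$ such that no location of any gadget on this edge is a center. Put $t_a=d(a,C)$ and $t_b=d(b,C)$, and name the ends so that $t_b\le t_a$.

Every center $c$ is of one of three types.

- **Type A:** $c=a$, or $c$ is a location of a gadget on another edge $\{a,a'\}$. Then $d(b,c)=d(a,c)+D$. For a location, this follows from (9), since $d(a',b)=2D$ and $d(c,a)\le d(c,a')+D$. By (8) and (9), the profile of $c$ in any gadget $(a,b,t)$ is $g^a+d(a,c)$.
- **Type B:** the same with $a$ and $b$ exchanged. The profile of $c$ in gadget $(a,b,t)$ is $g^b+d(b,c)$.
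- **Type F:** all other centers. Their distance from each of $a$ and $b$ is at least $D$.

In any gadget $(a,b,t)$, a center of type B is at distance at least $3-17\eta$ from $x_\ell$, by (ii). A center of type F is at distance at least $1+D=3-4\eta$ from $x_\ell$, by (9). We now choose $t$ so that the centers of type A are of no use.

If $t_a\ge D$, take $t=0$. Then every center of type A is also at distance at least $1+D$ from $x_\ell$.

If $t_a<D$, take the grid value $t$ with $t\le t_a<t+\eta$. Since $t_b<D$, a center nearest to $b$ is of type B, and its profile is $g^b+t_b$. For every center $c$ of type A, property (iii) and the increasing property give
$$\sigma(P,g^b+t_b)<\sigma(P,g^b+t+\eta)\le\sigma(P,g^a+t)\le\sigma(P,g^a+d(a,c)).$$
So the rule picks no center of type A for the points of this gadget.

In both cases, each of the $n_\ell$ points of gadget $(a,b,t)$ is assigned to a center at distance at least $3-17\eta$ from $x_\ell$. By (5),
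$$Ecost_R(C)\ge(1-e^{-N/2})(3-17\eta).$$
This holds for every $C$. Compare it with (10), taking first $\eta$ small and then $N$ large. The theorem follows for scoring rules.

**The rule $OC$.** In these instances $p_1\ge2/3$. For every $y\in X$, the triangle inequality gives
$$\mathbb E\,d(P,y)-\mathbb E\,d(P,x_1)\ge(2p_1-1)\,d(x_1,y).$$
So $x_1$ is the unique 1-center of $P$. On these instances, $OC$ therefore agrees with the rule whose score is the least distance to a most probable location. That score is increasing and scale-free, so the result applies to $OC$. ∎

### Proof of Theorem 2.4

Let $P$ be uniformly distributed on the $M$ clients, counted with multiplicity. The $h$-centrum cost of a candidate $c$ is $h\,T_{h/M}(P,c)$. So part (a) follows from Lemma 3.2.

For part (b), use the space from the proof of Theorem 2.2, with candidates $c_1,\dots,c_k$. Let $\Delta$ be its diameter, and take the staircase distribution with $m=k$. Put $M=N^{2(k-1)}$, place $p_jM$ clients at $x_j$, and consider the $k$ objectives with $h=p_\ell M$ for $1\le\ell\le k$.

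By (5),
$$T_{p_\ell}(P,c_\ell)\le r_\ell+4\Delta/N^2.$$
Every candidate $c$ satisfies $T_{p_\ell}(P,c)\ge d(c,x_\ell)$, and by (6) this distance equals $\beta_kr_\ell$ for some $\ell$. Taking $N$ large proves the claim. ∎

## 4 Conclusion

For given centers and independent uncertain points, we have found the best guarantee of a local assignment rule. For $k\ge2$, it is $1+\sqrt2$ in Euclidean space and $\beta_k$ over general metric spaces. With freely chosen centers and $k\ge5$, the factor $3$ of Alipour and Jafari is optimal in general metric spaces among increasing, scale-free scoring rules.

These results concern the assignment step. They do not give an algorithm for finding the centers, and the lower bounds do not apply to algorithms that assign the points jointly.

We leave two questions open. The first is the best factor for scoring rules in Euclidean space when the centers are free. The second is the best factor for local rules when all the points share the same random coins.
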